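# Optimal Recovery of 3D X-Ray Tomographic Data under an Integral Bound on the Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the recovery of $f=f_0+f_1\chi_B$ from its 3D X-ray transform in white Gaussian noise of level $\varepsilon$. Here $f_0,f_1$ are bounded in $C^2$ and $B\subset[0,1]^3$ has a $C^2$ boundary. Guo and Labate obtained the mean square error $O(\varepsilon^{2/3}\log\varepsilon^{-1})$ when $\partial B$ is covered by a fixed number of graphs with bounded second derivatives. We show that the single condition $\int_{\partial B}H^2\le A$ on the mean curvature suffices, and that for large $A$ the minimax error then has the exact order $\varepsilon^{2/3}$. No bound on the principal curvatures, the number of graphs or the genus is needed. If $\int_{\partial B}|H|\le A$ and $\partial B$ has area at most $Ar^2$ in every ball of radius $r$, we obtain $O(\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/3})$. With $|H|^p$, $p<1$, in place of $|H|$, no estimator does better than $\varepsilon^{1/2}$. The main step is a metric entropy bound for such surfaces. Our estimator searches a finite net and is not a fast algorithm.

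**Keywords** computed tomography · mean curvature · metric entropy · minimax estimation · Willmore energy · X-ray transform

**Mathematics Subject Classification** 44A12 · 62G05 · 41A46 · 49Q15

## 1 Introduction

A tomographic scanner measures the integrals of an attenuation function $f$ along straight lines. These integrals form the X-ray transform
$$Pf(\Theta,x)=\int_{\mathbb R}f(x+t\Theta)\,dt,\qquad(\Theta,x)\in\mathcal T=\{\Theta\in S^2,\ x\in\Theta^\perp\}.$$
We model the measurements by
$$Y=Pf+\varepsilon W,\tag{1}$$
where $W$ is Gaussian white noise on $L^2(\mathcal T)$. The inner product of this space is written $[\cdot,\cdot]$. The objects of interest have the form $f=f_0+f_1\chi_B$, with $f_0,f_1$ in the unit ball of $C^2$, and the accuracy of their recovery depends on what is known about the surface $\partial B$.

Guo and Labate [13] studied the class $\mathcal E^2(A)$, in which $\partial B$ is a $C^2$ surface covered by finitely many graphs of $C^2$ norm at most $A$. We read this definition with a fixed bound on the number of graphs, since arbitrarily fine layered objects are admitted otherwise. Their main theorem states that shearlet thresholding has mean square error (MSE) $O(\varepsilon^{2/3}\log\varepsilon^{-1})$. They also give the lower bound $c\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{-2/3}$ for all estimators.

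This paper obtains a smaller error, in the same model, under a much weaker hypothesis on the surface. Let $H$ be the absolute value of the mean curvature of the $C^2$ surface $\partial B$, and let $A$ exceed an absolute constant. Theorems 4 and 5 give the following.

- If $\int_{\partial B}H^2\le A$, the minimax MSE has the exact order $\varepsilon^{2/3}$.
- If $\int_{\partial B}H\le A$ and $\partial B$ has area at most $Ar^2$ in every ball of radius $r$, the minimax MSE lies between $c\,\varepsilon^{2/3}$ and $C\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/3}$.
- If $H$ is replaced by $H^p$, $p<1$, in the second hypothesis, the minimax MSE is at least $c\,\varepsilon^{1/2}$.

For a suitable $A$, the first class contains that of [13]. It also contains surfaces of every genus. The third statement shows that $p=1$ is the smallest integrability exponent compatible with the power $\varepsilon^{2/3}$.

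Our estimator depends on $A$ and searches exponentially many candidates. We do not prove that shearlet thresholding attains these bounds, and we leave open whether the logarithm is needed for $p=1$.

### 1.1 Background and Motivation

The wavelet–vaguelette method [9] gives the rate $\varepsilon^{1/2}$, up to logarithms, for the objects of [13]. The use of directional systems to exploit smooth edges goes back to Candès and Donoho [5] in the plane, and a shearlet version is in [7]. Other hypotheses studied in tomography include convex edges [12] and bounded variation [8].

We use least squares over a net, a standard method analyzed for inverse problems by Klemelä and Mammen [14]. It yields $\varepsilon^{2/3}$ once the sets $B$ can be described, up to a volume $h$, with $O(1/h)$ bits. Such descriptions are classical for uniformly smooth boundaries [10, 15] and for convex bodies [4]. Our main contribution, Theorem 3, provides one from a bound on the mean curvature alone. To our knowledge it is new.

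The difficulty is that nearby sheets can be joined by any number of small catenoidal necks, which $H$ does not detect. Allard's regularity theorem [1] applies only where there is a single sheet. Menne [17] proved that integral varifolds of locally bounded first variation are covered, almost everywhere, by countably many $C^2$ surfaces. That statement does not bound the number of pieces needed for a given accuracy.

We control the necks by showing that tangent planes at nearby points are almost parallel on average, even across different sheets. The proof applies to the tangent projection a quadratic inequality for divergence-free matrix fields due to Tartar [21]; see Serre [18] for related estimates. We then separate the sheets and approximate each by a harmonic function. Harmonic approximation is an idea of De Giorgi and Allard [1], and our use of a weak type $(1,1)$ estimate follows Allard's constancy lemma [2]. The coding combines the adaptive subdivision of Birman and Solomyak [3] with prediction across scales, as in [6].

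### 1.2 Paper Organization

Section 2 defines the classes and compares nearby tangent planes. Section 3 states the local decomposition into harmonic sheets and derives the entropy bound. Section 4 contains the estimator and the upper and lower bounds on the MSE. The local decomposition is proved in the Appendix.

## 2 Surfaces with Integrable Mean Curvature

Throughout, $B\subset[0,1]^3$ is a compact domain, possibly disconnected, with $C^2$ boundary $\Sigma$. We write $\mu$ for the area measure of $\Sigma$, $\nu$ for a unit normal, $\vec H$ for the mean curvature vector, and $H=|\vec H|$. For Lipschitz vector fields $X$,
$$\int\operatorname{div}_\Sigma X\,d\mu=-\int X\cdot\vec H\,d\mu,\qquad \operatorname{div}_\Sigma X=(I-\nu\otimes\nu):DX.\tag{2}$$
The open ball with center $y$ and radius $r$ is $U(y,r)$. In double integrals with respect to $d\mu(y)\,d\mu(y')$ we write $\nu=\nu(y)$ and $\nu'=\nu(y')$. Constants $c,C$ depend only on $A$.

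**Definition 1** For $p>0$, let $\mathcal B_p(A)$ be the class of sets $B$ such that
$$\int H^p\,d\mu\le A,\qquad \mu(U(y,r))\le Ar^2\quad\text{for all }y,r.\tag{3}$$
Let $\mathcal F_p(A)$ be the class of functions $f_0+f_1\chi_B$, where $B\in\mathcal B_p(A)$ and $f_0,f_1$ are supported in $[0,1]^3$ with $C^2$ norm at most 1.

The class $\mathcal B_2(32\pi)$ contains surfaces of every genus [16]. By the Gauss–Bonnet theorem, even the $L^2$ norm of the principal curvatures is unbounded on it. For large $A$, the class $\mathcal B_1(A)$ contains all smooth convex bodies in the cube.

### 2.1 Area estimates

The following inequality of Simon [20] shows that the second condition in (3) is automatic when $p=2$.

**Lemma 1** *For all $y$ and $r$,*
$$\frac{\mu(U(y,r))}{r^2}+\int_{|y'-y|\ge r}\frac{((y'-y)\cdot\nu(y'))^2}{|y'-y|^4}\,d\mu(y')\le\frac14\int H^2\,d\mu .$$

*Proof.* By a limiting argument we may assume $\mu(\partial U(y,r))=0$. Let $w(y')=1/r$ on $U(y,r)$, and $w(y')=|(y'-y)\cdot\nu(y')|/|y'-y|^2$ elsewhere. The field $X(y')=(y'-y)/\max(r,|y'-y|)^2$ satisfies $\operatorname{div}_\Sigma X=2w^2$ and $|X\cdot\vec H|\le wH$. Apply (2) and the Cauchy–Schwarz inequality. □

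Call $y\in\Sigma$ *$s$-regular* if $\int_{U(y,\rho)}H\,d\mu\le s^{-1}\mu(U(y,\rho))$ for all $\rho\le s$.

**Lemma 2**

*(a) The points of a Borel set $E\subset\Sigma$ that are not $s$-regular have measure at most $Cs\int_{E_s}H\,d\mu$. Here $E_s$ is the $s$-neighborhood of $E$ and $C$ is absolute.*

*(b) If $y$ is $s$-regular, $\rho\ge s$ and $\int_{U(y,\rho)}H\,d\mu\le s/2$, then $\mu(U(y,\rho))\ge\rho^2/2$.*

*(c) There is an absolute $\kappa_0\in(0,\frac12]$ with the following property. If $Q$ is a cube of side $r\ge s$ and $\int_{3Q}H\,d\mu\le\kappa_0s$, then either $\mu(3Q)\ge r^2/2$ or $\min(|Q\cap B|,|Q\setminus B|)\le s^3$.*

*Proof.* Part (a) follows from the Besicovitch covering theorem.

For (b), let $\theta(\rho)=\rho^{-2}\mu(U(y,\rho))$, so that $\theta(0+)=\pi$. The monotonicity formula [19, §17] gives $\theta'(\rho)\ge-\rho^{-2}\int_{U(y,\rho)}H\,d\mu$ in the sense of distributions. Thus $\theta'\ge-\theta/s$ on $(0,s)$ and $\theta(s)\ge\pi/e>1$. Between $s$ and $\rho$, the function $\theta$ decreases by at most $1/2$.

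For (c), use (b) if $Q$ contains an $s$-regular point. Otherwise $\mu(Q)\le C\kappa_0s^2$ by (a), and the relative isoperimetric inequality applies. □

### 2.2 Tangent planes at nearby points

Set $\Lambda_1(\rho)=\log(e+1/\rho)$ and $\Lambda_2(\rho)=1$.

**Theorem 1** *Let $p\in\{1,2\}$ and $B\in\mathcal B_p(A)$. For every $\rho>0$,*
$$\iint_{|y-y'|\le\rho}|\nu\times\nu'|^2\,d\mu\,d\mu\le C\rho^3\Lambda_p(\rho).$$

*Proof.* Let $\Phi_\rho(y)=\rho^{-3}e^{-\pi|y|^2/\rho^2}$, and let $T$ be the matrix-valued measure $(I-\nu\otimes\nu)\mu$. Since
$$(I-\nu\otimes\nu):(I-\nu'\otimes\nu')=2-|\nu\times\nu'|^2,$$
Parseval's formula gives
$$\mathcal I:=\iint\Phi_\rho(y-y')|\nu\times\nu'|^2\,d\mu\,d\mu=\int\hat\Phi_\rho\,\big(2|\hat\mu|^2-|\hat T|^2\big)\,d\xi,$$
where $|\hat T|$ is the Frobenius norm. It suffices to prove $\mathcal I\le C\Lambda_p(\rho)$.

Put $\tau=\xi\cdot\hat T\xi/|\xi|^2$. The $2\times2$ block of $\hat T(\xi)$ on $\xi^\perp$ has trace $2\hat\mu-\tau$. Therefore
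$$|\hat T|^2\ge\tfrac12|2\hat\mu-\tau|^2\ge2|\hat\mu|^2-2\operatorname{Re}\big(\tau\overline{\hat\mu}\big).$$
Let $K(y)=y/(4\pi|y|^3)$ and $X=K*\Phi_\rho*\mu$. The Fourier transform of $DX$ is $|\xi|^{-2}(\xi\otimes\xi)\hat\Phi_\rho\hat\mu$. Since $\hat\Phi_\rho\ge0$, we obtain from (2)
$$\mathcal I\le2\int\operatorname{div}_\Sigma X\,d\mu\le2\int|X|\,H\,d\mu.\tag{4}$$

By Newton's theorem, $K*\Phi_\rho(y)=K(y)\int_{U(0,|y|)}\Phi_\rho$, which is bounded by $C(\rho+|y|)^{-2}$. The area bound in (3) then gives $|X|\le C\Lambda_1(\rho)$. This settles $p=1$.

For $p=2$ we use a theorem of Girela-Sarrión [11]. If a compactly supported measure on $\mathbb R^3$ satisfies $\mu(U(y,r))\le Ar^2$, then
$$\sup_{t>0}\|(K\chi_{\{|y|>t\}})*\mu\|_{L^2(\mu)}^2\le C\mu(\mathbb R^3)+C\int\!\!\int_0^\infty\beta(y,r)^2\,\frac{dr}r\,d\mu(y).$$
Here $\beta(y,r)^2$ is the infimum over planes $L$ of $r^{-4}\int_{U(y,r)}\operatorname{dist}(\cdot,L)^2\,d\mu$. Taking for $L$ the tangent plane at $y$ bounds the double integral by
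$$\frac14\iint\frac{((y-y')\cdot\nu(y))^2}{|y-y'|^4}\,d\mu(y)\,d\mu(y'),$$
which is at most $C$ by Lemma 1. Newton's formula exhibits $K*\Phi_\rho$ as an average of the truncated kernels, so $\|X\|_{L^2(\mu)}\le C$. The Cauchy–Schwarz inequality in (4) completes the proof. □

## 3 Representation of the Surface via Harmonic Sheets

### 3.1 Flat cubes

To *rescale* a dyadic cube $Q\subset[0,1]^3$ of center $y_Q$ and side $r$ means to apply $y\mapsto(y-y_Q)/r$ to $Q$ and $B$. We keep the same symbols for the rescaled objects. The area bound in (3) is unchanged. Let $U=U(0,12)$, and let $\kappa\le\kappa_0$ be a small constant, fixed in Theorem 2.

**Definition 2** For $0<s\le1$, the cube $Q$ is *$s$-flat* if, after rescaling,
$$\int_UH\,d\mu\le\kappa s,\qquad\iint_{U\times U}|\nu\times\nu'|^2\,d\mu\,d\mu\le\kappa s,\tag{5}$$
$$\iint_{U\times U,\ |y-y'|\le\rho}|\nu\times\nu'|^2\,d\mu\,d\mu\le\kappa\rho^3\sqrt{s\rho}\qquad\text{for }s\le\rho\le1.\tag{6}$$

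These conditions become weaker as $s$ increases.

**Lemma 3** *Let $p\in\{1,2\}$ and $B\in\mathcal B_p(A)$. At most $C\Lambda_p(rs)/(rs)$ dyadic cubes of side $r$ fail to be $s$-flat.*

*Proof.* The balls $U(y_Q,12r)$ have bounded overlap. Summed over $Q$, the left sides in (5) are therefore at most $C\Lambda_p(rs)/r$, by (3) and Theorem 1. Likewise, the left sides of (6) sum to at most $C\rho^3\Lambda_p(rs)/r$. Up to a change of constant, it suffices to test (6) at $\rho=2^js$, $j\ge0$. By Markov's inequality, the $j$th test fails for at most $C2^{-j/2}\Lambda_p(rs)/(rs)$ cubes. Sum over $j$, and apply Markov's inequality to (5) as well. □

The next result is proved in the Appendix. We write points as $(x,z)\in\mathbb R^2\times\mathbb R$, and $D_R$ denotes the disc $|x|<R$.

**Theorem 2** *There are $\kappa,s_0,c_0\in(0,1)$, depending only on $A$, with the following property. Suppose that $\mu$ satisfies the area bound in (3) and that $Q$ is $s$-flat with $s\le s_0$. Rescale $Q$, and suppose that the unit vector $n$ satisfies*
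$$\int_U|\nu\times n|^2\,d\mu\le2\kappa s.\tag{7}$$
*Take any orthonormal coordinates $(x,z)$ with $|e_3-n|\le s^{1/3}$. Then there are intervals $J_-\subset(-3,-2)$ and $J_+\subset(2,3)$ of length $c_0$, a set $E\subset D_3$ of area at most $Cs$, an integer $0\le q\le C$, and harmonic functions $u_1,\dots,u_q$ on $D_3$ such that:*

1. *For $x\in D_3\setminus E$, the vertical line over $x$ misses $\Sigma$ at heights in $J_\pm$. Between these intervals it meets $\Sigma$ at exactly $q$ heights $z_1(x)<\dots<z_q(x)$.*
2. *Each $u_k$ is bounded by $C$, has oscillation at most $Cs^{1/3}$, and satisfies $\int_{D_3\setminus E}|z_k-u_k|\,dx\le Cs$.*
3. *For some $\iota\in\{0,1\}$, we have $\chi_B(x,z)\equiv\iota+\#\{k:u_k(x)\le z\}\pmod 2$ on $U(0,1)$, outside a set of volume at most $Cs$.*

### 3.2 The entropy bound

**Theorem 3** *Let $p\in\{1,2\}$ and $0<h\le1$. For the distance $|B\triangle B'|$, the class $\mathcal B_p(A)$ is covered by at most $\exp(Ch^{-1}\Lambda_p(h))$ balls of radius $h$.*

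*Proof.* Let $M$ be large, and put
$$\Lambda=\Lambda_p(M^{-2}),\qquad\eta=\Lambda M^{-2},\qquad t_r=\eta r^{-3}.$$
We describe each $B$ with $CM$ bits and an error of volume $C\Lambda/M$. The theorem follows on taking for $M$ a large multiple of $h^{-1}\Lambda_p(h)$.

*(I) The tree.* Call a dyadic cube $Q$ *trivial* if $\min(|Q\cap B|,|Q\setminus B|)\le\eta/s_0$. A nontrivial cube of side $r$ has $t_r<s_0$, so only $O(\log M)$ side lengths occur. By Lemma 2(c) with $s=\eta^{1/3}$, such a cube satisfies $\mu(3Q)\ge r^2/2$ or $\int_{3Q}H\,d\mu>\kappa_0\eta^{1/3}$. Hence
$$\#\{\text{nontrivial cubes of side }r\}\le Cr^{-2}+CM^{2/3}.\tag{8}$$
For $i\ge0$ with $2^it_r\le1$, Lemma 3 gives
$$\#\{\text{cubes of side }r\text{ that are not }2^it_r\text{-flat}\}\le C2^{-i}M^2r^2.\tag{9}$$

Starting from $[0,1]^3$, subdivide each cube that is nontrivial and not $t_r$-flat. By (9), the resulting tree has at most $CM^2r^2$ nodes of side $r$. By (8) and (9) together, it has at most $CM$ nodes in all.

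For a nontrivial node, let $s_Q=2^{i(Q)}t_r$ be the smallest number $2^it_r\le1$, $i\ge0$, for which $Q$ is flat. Put $s_Q=\infty$ if there is none. Call the node *ordinary* if
$$M^{-0.51}\le r\le M^{-0.49}\qquad\text{and}\qquad s_Q\le M^{-0.4}.$$
An ordinary node has $s_Q\ge t_r\ge M^{-0.53}$. Only $O(M^{0.98})$ nontrivial nodes are not ordinary. For sides outside the stated range this follows from the preceding counts, and inside the range Lemma 3 gives $O(\Lambda M^{0.91})$.

*(II) The coordinates.* We attach harmonic functions to every ordinary node and every nontrivial leaf. Each such cube has $s_Q\le s_0$ and $s_Q^3\le t_r$. Since it is nontrivial, Lemma 2(c) gives $\mu(3Q)\ge1/2$ after rescaling. Averaging in (5) then produces a unit vector $n_Q$ satisfying (7) with $s=s_Q$.

Call such a cube *inherited* if both it and its parent $Q'$ are ordinary, and *fresh* otherwise. There are $O(M^{0.98})$ fresh cubes. A fresh cube takes its axes from a fixed list of $M^C$ orthonormal frames, chosen so that $|e_3-n_Q|\le M^{-1}\le s_Q^{1/3}$.

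An inherited cube uses the axes of its parent. Comparing the two bounds (7) on $3Q$ gives $|n_Q\times n_{Q'}|\le CM^{-0.2}$. Summing back to the last fresh ancestor, we get, for a suitable sign of $n_Q$,
$$|e_3-n_Q|\le CM^{-0.2}\log M\le s_Q^{1/3}.$$
Thus Theorem 2 applies to every fresh or inherited cube in its assigned axes.

*(III) Prediction.* Let $Q$ be inherited, and put $\sigma=s_Q+s_{Q'}$. Work in the rescaled coordinates of $Q$, and mark the objects of the parent with primes. The cylinder $D_3\times(-3,3)$ of $Q$ lies inside the cylinder $D_2\times(-2,2)$ of $Q'$. Let $a_\pm$ be the midpoints of $J_\pm$.

Outside $E\cup E'$, the heights $z'_l$ avoid $J_\pm$. Each $u_l'$ has oscillation $O(\sigma^{1/3})$ and is within $O(\sigma)$ of $z_l'$ in $L^1$. For large $M$, it therefore stays at distance at least $c_0/4$ from $a_\pm$. By Markov's inequality, outside a set of area $C\sigma$ we have $z_l'(x)\in(a_-,a_+)$ exactly when $u_l'(0)\in(a_-,a_+)$. Off that set, $z_k=z'_{k+k_0}$ for a fixed integer $k_0$. Consequently
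$$\|u_k-u'_{k+k_0}\|_{L^1(D_3)}\le C\sigma.\tag{10}$$

*(IV) The code.* A harmonic function with $L^1(D_3)$ norm at most $b$ can be approximated within $t$, uniformly on $D_2$, by a harmonic polynomial described with $C\log^2(2+b/t)$ bits. Indeed, its expansion in homogeneous harmonic polynomials converges geometrically on $D_2$, so it suffices to truncate and round.

Record the tree, the types of its nodes, and the majority value of $\chi_B$ on each trivial leaf. This takes $O(M)$ bits. Then, from coarse to fine, record for each fresh or inherited cube the integers $i(Q),q,\iota$ and harmonic polynomials within $t_r$ of the $u_k$ on $D_2$.

A fresh cube costs $O(\log^2M)$ bits, including its frame, so the fresh cubes cost $O(M)$ in all. For an inherited cube, record $k_0$ and encode only the difference between $u_k$ and the corresponding polynomial of the parent. By (10), this costs $C(1+i(Q)+i(Q'))^2$ bits.

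By the counts in (I), at most $C\min(r^{-2},2^{-i}M^2r^2)$ ordinary nodes of side $r$ have $i(Q)=i$. The sum of this bound over $r$ is $O(2^{-i/2}M)$. Each parent has eight children, so the inherited cubes cost at most
$$C\sum_{i\ge0}(1+i)^2\,2^{-i/2}M\le CM.$$

On each nontrivial leaf, reconstruct $B$ by the parity rule of Theorem 2, using the recorded polynomials. Since $s_Q=t_r$ there, the error has volume at most $Ct_rr^3=C\eta$. Trivial leaves obey the same bound. The total error is at most $CM\eta=C\Lambda/M$. □

## 4 Recovery from Noisy 3D X-Ray Data

### 4.1 The estimator

Fix $p\in\{1,2\}$ and $0<h\le1$. The unit ball of $C^2([0,1]^3)$ is covered by $\exp(C\delta^{-3/2})$ balls of radius $\delta$ in the uniform norm [15]. Take $\delta=\sqrt h$ and combine this with Theorem 3. We obtain a finite set $\mathcal G\subset\mathcal F_p(A)$ such that
$$\sup_{f\in\mathcal F_p(A)}\min_{g\in\mathcal G}\|f-g\|_2^2\le Ch,\qquad\log(2\,\#\mathcal G)\le Ch^{-1}\Lambda_p(h).\tag{11}$$

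Let $S$ be the projection onto the frequencies $|\xi|\le1/h$. Define $\Gamma g\in L^2(\mathcal T)$ by requiring that its Fourier transform on each plane $\Theta^\perp$ be $(2\pi)^{-1}|\xi|\widehat{Sg}(\xi)$. The Fourier slice theorem and the identity
$$\int_{S^2}\int_{\Theta^\perp}F\,d\xi\,d\Theta=2\pi\int_{\mathbb R^3}F(\xi)\,|\xi|^{-1}d\xi$$
give
$$[Pf,\Gamma g]=\langle Sf,Sg\rangle,\qquad\|\Gamma g\|^2\le h^{-1}\|Sg\|_2^2.\tag{12}$$
We take $h=\varepsilon^{2/3}\Lambda_p(\varepsilon)^{1/3}$ and define
$$\tilde f=\operatorname*{arg\,min}_{g\in\mathcal G}\ \big(\|Sg\|_2^2-2[Y,\Gamma g]\big).\tag{13}$$

### 4.2 The upper bound

**Theorem 4** *In the model (1), for every $A$ and all small $\varepsilon$, the estimators (13) for $p=2$ and $p=1$ satisfy, respectively,*
$$\sup_{f\in\mathcal F_2(A)}\mathbb E\|\tilde f-f\|_2^2\le C\varepsilon^{2/3},\qquad\sup_{f\in\mathcal F_1(A)}\mathbb E\|\tilde f-f\|_2^2\le C\varepsilon^{2/3}(\log\varepsilon^{-1})^{1/3}.$$

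*Proof.* The functions of the class are uniformly bounded and have uniformly bounded variation. Hence $\|f(\cdot+v)-f\|_2^2\le C|v|$, and averaging over $|v|\le h$ gives
$$\|f-Sf\|_2^2\le Ch.\tag{14}$$
The same bound holds for $\tilde f$.

Let $g_0\in\mathcal G$ be closest to $f$. Let $\Xi$ be the maximum of $|[W,\Gamma(g-g_0)]|/\|\Gamma(g-g_0)\|$ over $g\in\mathcal G$, with $0/0=0$. This is a maximum of absolute values of standard normal variables, so $\mathbb E\,\Xi^2\le C\log(2\,\#\mathcal G)$. By (12) and (13),
$$\|S(\tilde f-f)\|_2^2\le\|S(g_0-f)\|_2^2+2\varepsilon h^{-1/2}\,\Xi\,\|S(\tilde f-g_0)\|_2.$$
The triangle inequality, Young's inequality, (11) and (14) now give
$$\mathbb E\|\tilde f-f\|_2^2\le C\big(h+\varepsilon^2h^{-2}\Lambda_p(h)\big)\le Ch.\qquad\square$$

Both (11) and (14) pass to $L^2$ limits, so Theorem 4 holds on the closures of the two classes. For large $A$, the second bound thus covers every convex body in the cube, smooth or not.

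### 4.3 Sharpness of the rate and of the hypothesis

Write $\mathcal M(\varepsilon,\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_2^2$.

**Theorem 5** *There is an absolute $A_0$ such that, for $A\ge A_0$ and small $\varepsilon$,*

*(a) $\mathcal M(\varepsilon,\mathcal F_p(A))\ge c\,\varepsilon^{2/3}$ for $p\in\{1,2\}$;*

*(b) $\mathcal M(\varepsilon,\mathcal F_p(A))\ge c\,\varepsilon^{1/2}$ for $0<p<1$.*

*Proof.* We use Assouad's lemma [22, §2.7] in the following form. Suppose that $\mathcal F$ contains $g+\sum_ib_i\psi_i$ for all choices $b_i\in\{0,1\}$, that the $\psi_i$ have disjoint supports, and that $\|P\psi_i\|\le C\varepsilon$. Then $\mathcal M(\varepsilon,\mathcal F)\ge c\sum_i\|\psi_i\|_2^2$. In both parts, $f_0=0$ and $f_1$ equals a fixed positive constant on $[\frac18,\frac78]^3$.

(a) Use polar coordinates $(r,\omega)$ about the center of the cube. Choose $\asymp1/h$ disjoint caps of radius $\sqrt h$ on $S^2$. In each one take a bump $0\le\alpha_i\le1$, equal to 1 on the concentric half-size cap, with $C^2$ norm $O(1/h)$. Consider the thin shells
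$$B=\Big\{0\le r-\tfrac14-h\sum_ib_i\alpha_i(\omega)\le h\Big\}.$$
Their boundaries have uniformly bounded area and curvature, so they satisfy (3) for $p=1,2$.

The perturbation $\psi_i$ has $\|\psi_i\|_2^2\asymp h^2$, and $\int\psi_i\,dr=0$ along every radial half-line. Thus $\psi_i=\partial_r\Psi_i$, where $|\Psi_i|\le Ch$ and $\Psi_i$ is supported in a set of volume $O(h^2)$. Since $\psi_i=\operatorname{div}(\Psi_i\omega)-2\Psi_i/r$, and the supports lie in the cube and away from its center,
$$\big\||\xi|^{-1}\hat\psi_i\big\|_2\le C\|\Psi_i\|_2\le Ch^2 .$$
By the Cauchy–Schwarz inequality,
$$\|P\psi_i\|^2=2\pi\int|\hat\psi_i|^2|\xi|^{-1}d\xi\le Ch^3.$$
With $h=\varepsilon^{2/3}$, Assouad's lemma gives the lower bound $ch$.

(b) Fix a smooth convex body in $[\frac14,\frac34]^3$ with a flat horizontal top face. Choose $\asymp h^{-2}$ sites on this face, at mutual distances at least $5h$. At any subset of the sites, attach a translate of the pyramid with height function $(h-|x_1|-|x_2|)_+$, mollified at scale $\delta\le h$.

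The modified face is a graph with bounded slope, so the area bound in (3) holds. On this face, $H\le C/\delta$ on a set of area $O(\delta/h)$, and $H=0$ elsewhere. Hence $\int H^p\,d\mu\le C+Ch^{-1}\delta^{1-p}\le A_0$ for small $\delta$.

Here $\|\psi_i\|_2^2\asymp h^3$. Also $\|P\psi_i\|^2\le Ch^4$, because $\psi_i$ is bounded and supported in a ball of radius $O(h)$. With $h=\varepsilon^{1/2}$, Assouad's lemma again gives $ch$. □

## 5 Appendix: The Proof of Theorem 2

We first show that a nearly horizontal surface leaves some horizontal slabs nearly empty.

**Lemma 4** *There are $c_0,\kappa_1>0$, depending only on $A$, with the following property. Suppose that $\mu$ satisfies the area bound in (3) and that $\int_U(H+|\nu\times e_3|)\,d\mu\le\kappa_1$. Then there are intervals $J_-\subset(-3,-2)$ and $J_+\subset(2,3)$ of length $c_0$ such that $\mu(U(y,c_0))<c_0^2/2$ for all $y\in D_8\times J_\pm$.*

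*Proof.* For $\psi\in C_c^1(U)$ and a horizontal unit vector $e$, applying (2) to $\psi e$ gives $|\int\partial_e\psi\,d\mu|\le\kappa_1\|\psi\|_{C^1}$.

Suppose that $y\in D_8\times(-3,3)$ and $\mu(U(y,c_0))\ge c_0^2/2$. Take a bump equal to 1 on $U(y,c_0)$ and supported in $U(y,2c_0)$, and translate it horizontally. If $\kappa_1$ is a small multiple of $c_0^3$, we find $\mu(U(y+v,2c_0))\ge c_0^2/4$ for all horizontal $|v|\le1$. Integration over $v$ gives
$$\mu(U\cap\{|z-y_3|<2c_0\})\ge1/16.$$

Since $\mu(U)\le144A$, for small $c_0$ each of $(-3,-2)$ and $(2,3)$ contains an interval of length $5c_0$ whose slab in $U$ has measure less than $1/16$. Take its middle fifth. □

We also need a pointwise identity. For a constant vector $w$ and either sign of $\nu$,
$$\nu\cdot\operatorname{curl}X-\operatorname{div}_\Sigma(X\times w)=(\nu-w)\cdot\operatorname{curl}X+\nu\cdot(\partial_\nu X\times w).\tag{15}$$
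The right side is $O(|DX||\nu-w|)$. If $|w|=1$ and $X\perp w$ everywhere, it is $O(|DX||\nu-w|^2)$. To see this, take $w=e_3$. The first-order parts of the two terms are then $-\nu_1\partial_3X_2+\nu_2\partial_3X_1$ and its negative.

*Proof of Theorem 2.* We choose $\kappa$ small after $c_0$ and $\kappa_1$, and then $s_0$ small. Orient $\nu$ at each point so that $\nu_3\ge0$. This orientation need not be continuous. It ensures that
$$|\nu-w|\le4|\nu\times w|\qquad\text{if }|w|=1,\ w_3\ge\tfrac12.\tag{16}$$
Fix a smooth radial $\phi\ge0$ of integral 1, supported in $U(0,1)$, and put $\phi_s=s^{-3}\phi(\cdot/s)$.

Below, "regular" means $s$-regular. Let $\Sigma^*$ be the set of points of $\Sigma\cap U(0,11)$ that are not regular. By Lemma 2 and (5), $\mu(\Sigma^*)\le Cs^2$. Moreover, every regular $y\in U(0,11)$ satisfies
$$\mu(U(y,\rho))\ge\rho^2/2\qquad(s\le\rho\le1).\tag{17}$$

*(I) Normals at scale $s$.* Let $y\in U(0,11)$ be regular and $s\le\rho\le1/2$. By averaging, (17) and (6), there is a unit vector $n_{y,\rho}$ with
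$$\int_{U(y,\rho)}|\nu\times n_{y,\rho}|^2d\mu\le\frac2{\rho^2}\iint_{U(y,\rho)^2}|\nu\times\nu'|^2d\mu\,d\mu\le C\kappa\rho^2\sqrt{s/\rho}.\tag{18}$$
Using (17) again, $|n_{y,\rho}\times n_{y,2\rho}|\le C\sqrt\kappa\,(s/\rho)^{1/4}$. Sum over dyadic multiples of $\rho$, and compare the last vector with $n$ by (7). This gives $|n_{y,\rho}\times n|\le C\sqrt\kappa$, with $C$ independent of $\kappa$. We may therefore assume that $n_{y,\rho}\cdot e_3\ge0.9$.

For $a\in U(0,10)$, define a ball $W_a\supset U(a,s)$ and a vector $n(a)$ as follows.

- If $U(a,s)$ contains a regular point, choose one, $y$, measurably in $a$. Put $W_a=U(y,12s/c_0)$ and $n(a)=n_{y,12s/c_0}$.
- Otherwise put $W_a=U(a,s)$ and $n(a)=e_3$.

Set
$$\omega(a)=s^{-4}\int_{W_a}\big(|\nu-n(a)|^2+\chi_{\Sigma^*}+sH\big)\,d\mu .$$
A given point lies in $W_a$ only for $a$ in a set of volume $O(s^3)$. In the first case, bound the first term by (16) and the first inequality of (18), integrate in $a$, and apply (6) with $\rho=24s/c_0$. In the second case, that term is at most $4\chi_{\Sigma^*}$. Together with (5) and $\mu(\Sigma^*)\le Cs^2$, this yields
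$$\int_{U(0,10)}\omega(a)\,da\le Cs.\tag{19}$$

Let $\tilde n(y)=\int\phi_s(y-a)n(a)\,da$ on $\Omega=D_8\times(-5,5)$. For $y\in\Sigma\cap\Omega$, both $|\nu-\tilde n|$ and $s|D\tilde n|$ are at most $Cs^{-3}\int_{U(y,s)}|\nu(y)-n(a)|\,da$. Hence (19) implies
$$\int_\Omega\big(|\nu-\tilde n|+s|D\tilde n|\big)\,d\mu\le Cs,\qquad\mu\big(\Omega\cap\{\nu_3<\tfrac12\}\big)\le Cs^2.\tag{20}$$
The first bound uses the Cauchy–Schwarz inequality, and the second uses $n(a)\cdot e_3\ge0.9$.

*(II) The smoothed normal field has small curl.* We claim that
$$|\operatorname{curl}(\phi_s*\nu\mu)(a)|\le C\omega(a).\tag{21}$$
Its component along a unit vector $e$ is $\int\nu\cdot\operatorname{curl}X\,d\mu$, where $X=\phi_s(a-\cdot)e$. If $U(a,s)$ contains no regular point, (21) is immediate.

Otherwise use, in this step only, coordinates centered at the chosen point $y$ with vertical axis $n(a)$. By (5) and (18), Lemma 4 applies at the scale $s/c_0$. By (17), it gives an interval $J\subset(2s/c_0,3s/c_0)$ of length $s$ such that $D_{2s}\times J$ contains no regular point.

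Let $\gamma(z)$ be a smooth step at scale $s$, equal to 1 below $J$ and to 0 above $J$. Put
$$\tilde X=X-\nabla\Big(\gamma(z)\int_{-\infty}^zX_3(x,t)\,dt\Big).$$
This field has the same curl as $X$ and is supported in $W_a$. It satisfies $|\tilde X|\le Cs^{-3}$ and $|D\tilde X|\le Cs^{-4}$. Its vertical part is supported in $D_{2s}\times J$, and so contributes at most $Cs^{-4}\mu(W_a\cap\Sigma^*)$. Its horizontal part contributes at most $C\omega(a)$, by (2) and the quadratic case of (15). This proves (21).

*(III) The counting function.* Return to the given coordinates. Lemma 4 applies when $s_0$ is small, and provides $J_\pm$. By (17), the two slabs contain no regular point, so
$$\mu(D_8\times J_\pm)\le Cs^2.\tag{22}$$

Let $\Sigma_0$ be the part of $\Sigma$ over $D_8$ between the slabs, and let $\mu_0$ be its area measure. Let $N_0(x,z)$ be the number of points of $\Sigma_0$ on $\{x\}\times(-\infty,z]$. By the area formula, $\partial_zN_0=\nu_3\mu_0$ and $\|N_0\|_{L^1(\Omega)}\le C$. Define
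$$N=\phi_s*N_0,\qquad m=\phi_s*(\nu\mu_0),\qquad v=\phi_s*\big((e_3-\nu_3\nu)\mu_0\big).$$

On $D_7\times\mathbb R$ we have
$$\|\operatorname{curl}m\|_1+\|\operatorname{div}v\|_1\le Cs.\tag{23}$$
Indeed, both fields vanish outside the $s$-neighborhood of $\Sigma_0$. On that neighborhood, replacing $\mu_0$ by $\mu$ changes their derivatives by $O(s^{-1}s^2)$ in $L^1$, by (22). After this replacement, (21) and (19) bound the curl, while (2) and (5) bound the divergence.

Put $R=\nabla N-m$. Then $R_3=0$, $|\partial_zR|\le|\operatorname{curl}m|$, and $R=0$ for $z\le-3$. Therefore
$$|R(x,z)|\le R^*(x):=\int|\operatorname{curl}m(x,t)|\,dt,\qquad\|R^*\|_{L^1(D_7)}\le Cs.\tag{24}$$

*(IV) Smoothing rarely changes the count.* We show that
$$\big|\{|N-N_0|>\tfrac14\}\cap(D_6\times(-4,4))\big|\le Cs.\tag{25}$$

Let $X$ be a smooth field with compact support in $x\in D_8$. Multiply it by a cutoff in $z$ that equals 1 between the slabs and vanishes beyond them. Apply (2) to the cross product of the resulting field with $\tilde n$. By the linear bound in (15), together with (5), (20) and (22),
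$$\Big|\int\nu\cdot\operatorname{curl}X\,d\mu_0\Big|\le\int|X|\,d\lambda_0+\int|DX|\,d\lambda_1.\tag{26}$$
Here $\lambda_0,\lambda_1$ are measures on $\Omega$, independent of $X$, with masses at most $C$ and $Cs$.

For $\psi\in C_c^\infty(\Omega)$, put $\Psi(x,z)=\int_z^\infty\psi(x,t)\,dt$. Then
$$\int N_0\,\partial_1\psi=\int\nu_3\,\partial_1\Psi\,d\mu_0=\int\big(\nu\cdot\operatorname{curl}(\Psi e_2)-\nu_1\psi\big)\,d\mu_0,$$
and similarly for $\partial_2$. We have $|\Psi|\le\int|\psi|\,dz$ and $|\nabla\Psi|\le|\psi|+\int|\nabla\psi|\,dz$. Thus (26) and the Hahn–Banach theorem give
$$\nabla N_0=G+\operatorname{div}F\quad\text{in }\Omega,$$
where $G$ and $F$ are vector and matrix measures of masses at most $C$ and $Cs$.

Let $V$ be the product of $N_0$ with a cutoff supported in $\Omega$ and equal to 1 on $D_7\times(-4.5,4.5)$. Then $\nabla V$ has a representation of the same kind on $\mathbb R^3$. With $K$ as in Theorem 1,
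$$V-\phi_s*V=\sum_i(K_i-K_i*\phi_s)*G_i+\sum_{i,j}\partial_jK_i*(F_{ij}-\phi_s*F_{ij}).$$
By Newton's theorem, $\|K-K*\phi_s\|_1\le Cs$, so the first sum has $L^1$ norm at most $Cs$. The operators in the second sum are double Riesz transforms, which are of weak type $(1,1)$. We apply this estimate after mollifying $V,G,F$ at a scale tending to zero. In the limit we obtain (25).

For $3<z<4$, both $N$ and $N_0$ are independent of $z$, and $\nabla N=R$. By (24) and the Poincaré inequality, $N$ is within $Cs$ of a constant in $L^1(D_6)$ at these heights. Since $N_0$ takes integer values, (25) shows that the total count $N_0(x,4)$ equals a single integer $q$ outside a set of area $Cs$. The bound $\mu(\Sigma_0)\le C$ gives $q\le C$.

Let $E$ consist of this exceptional set, the projection of $\Sigma\cap(D_8\times J_\pm)$, and the null set of $x$ over which $\Sigma$ has a vertical tangent. Restricted to $D_3$, it gives assertion 1.

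*(V) Each sheet is almost harmonic.* Let $Z$ be a fixed smooth nondecreasing function, equal to 0 on $(-\infty,-\frac34]$ and to 1 on $[-\frac14,\infty)$. For $1\le k\le q$, define
$$g_k(x)=4-\int_{-4}^4Z(N(x,z)-k)\,dz .$$
For $x\notin E$, the same formula with $N_0$ in place of $N$ gives $z_k(x)$. Hence, by (25),
$$\int_{D_3\setminus E}|g_k-z_k|\,dx\le Cs.\tag{27}$$

Write $\zeta=Z'(\cdot-k)$, and let the superscript $\mathrm h$ denote the horizontal part of a vector. We have $m^{\mathrm h}+v^{\mathrm h}=\phi_s*((1-\nu_3)\nu^{\mathrm h}\mu_0)$, and
$$(1-\nu_3)|\nu^{\mathrm h}|\le|\nu-e_3|^3\le C(|\nu-n|^2+s).$$
By (7) and (16), $\|m^{\mathrm h}+v^{\mathrm h}\|_1\le Cs$. With (24), this gives
$$\nabla g_k=\int\zeta(N)\,v^{\mathrm h}\,dz+F_k,\qquad\|F_k\|_{L^1(D_6)}\le Cs.\tag{28}$$
Since $v$ has compact support in $z$, taking the divergence yields $\Delta g_k=G_k+\operatorname{div}F_k$, where
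$$G_k=\int\big(\zeta(N)\operatorname{div}v+\zeta'(N)\,v\cdot m+\zeta'(N)\,v\cdot R\big)\,dz .$$

We bound the three terms in $L^1(D_6)$. The first is $O(s)$ by (23).

For the second, the symmetry between $y$ and $y'$ gives
$$v\cdot m\,(a)=\frac12\iint\phi_s(a-y)\,\phi_s(a-y')\,\nu_3\,|\nu-\nu'|^2\,d\mu_0\,d\mu_0 .$$
Since $\mu(U(a,s))\le As^2$, this lies between 0 and $C\omega(a)$. The second term is therefore $O(s)$ by (19).

For the third, note that $\partial_zN=m_3\ge0$ and
$$|v|\le\phi_s*\mu_0\le2\,\partial_zN+\phi_s*(\chi_{\{\nu_3<1/2\}}\mu_0).$$
By (20), for every $x\in D_6$,
$$\int|\zeta'(N)||v|\,dz\le2\|\zeta'\|_1+Cs^{-2}\mu_0(\{\nu_3<\tfrac12\})\le C .$$
So the third term is $O(s)$ by (24).

Extend $G_k$ and $F_k$ by zero outside $D_6$. The planar logarithmic kernel and its gradient are locally integrable, so the potential of $G_k+\operatorname{div}F_k$ has $L^1(D_6)$ norm at most $Cs$. Subtracting it from $g_k$ leaves a harmonic function $u_k$ on $D_6$ with
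$$\|u_k-g_k\|_{L^1(D_6)}\le Cs.$$
Moreover $|g_k|\le4$, and (28) gives
$$\|\nabla g_k\|_{L^1(D_6)}\le C\int|\nu^{\mathrm h}|\,d\mu_0+Cs\le Cs^{1/3}.$$
By the Poincaré inequality and the mean value property, $u_k$ is bounded by $C$ on $D_3$ and has oscillation at most $Cs^{1/3}$ there. With (27), this proves assertion 2.

Finally, by (22) and the Poincaré inequality, $\chi_B$ equals a constant $\iota\in\{0,1\}$ on $D_3\times J_-$ outside a set of volume $Cs^2$. Over each $x\notin E$, the function $\chi_B$ is constant on $J_-$ and changes value exactly at $z_1(x),\dots,z_q(x)$ between the slabs. Thus, for $x$ outside a set of area $Cs$ and $|z|\le2$,
$$\chi_B(x,z)\equiv\iota+\#\{k:z_k(x)\le z\}\pmod2 .$$
By assertion 2, replacing $z_k$ with $u_k$ alters the right side on a set of volume at most $Cs$. This proves assertion 3. □
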